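\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{$\text{SC-AdaNGD}_k$}

\title{Gradient Normalization, Spontaneous Acceleration\\ and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Alg{} method of Levy (2017) is gradient descent with a learning rate proportional to the share of the current weight $1/\|g_t\|^k$ in the sum of all weights so far. It has no momentum and is not told the smoothness. It was known to match tuned gradient descent for $k=2$, and the role of $k$ was left open. We show that this rule can accelerate. Multiply each weight by an independent uniform random number, and take any smooth strongly-convex objective with condition number $\kappa$ that is twice differentiable at its minimizer. For every $k>1$, in every dimension and from every starting point, the method almost surely needs asymptotically $\tilde O(\kappa^{\max\{1/k,\,k-1\}})$ iterations per digit of accuracy, and this is tight. Thus every $1<k<2$ is polynomially faster than gradient descent. The best exponent is the golden ratio, which gives $\kappa^{0.618\ldots}\log\kappa$. The method keeps its non-smooth guarantee. We also prove that the original deterministic method converges linearly for all $k\ge1$, and can fail to do so for every $0<k<1$.
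\end{abstract}

\section{Introduction}

Adaptive learning rates are usually justified by showing that they do as well as a tuned constant one. In experiments they often do much better, and the loss then oscillates irregularly. Regret analysis does not account for this gain, since it treats every long step as a cost.

The online to offline conversion of \citet{levy} raises this issue in a clean form. For an $H$-strongly-convex objective it yields the update
\begin{equation}\label{eq:rule}
x_{t+1}=x_t-\frac1H\,\frac{w_t}{w_1+\dots+w_t}\,g_t,\qquad g_t=\nabla f(x_t),\qquad w_t=\frac1{\|g_t\|^k}.
\end{equation}
On smooth objectives with condition number $\kappa$, Levy proved a rate of $\tilde O(1/T^2)$ for $k=1$, and essentially $e^{-T/\kappa}$ for $k=2$. He also reported an experiment in which $k=1.1$ was far ahead of tuned gradient descent (GD). He asked whether $k=2$ is special, what other exponents do, and whether universal methods can be accelerated. We show that these questions are connected: the exponents $1$ and $2$ are the endpoints of an interval on which the rule accelerates.

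Our contributions:

\paragraph{Accelerated rates:} We multiply each $w_t$ by an independent uniform number in $(0,1)$ and change nothing else. Let $\varphi=(1+\sqrt5)/2$. Theorem~\ref{thm:main} determines the almost sure asymptotic number of iterations per digit, in the worst case over objectives that are twice differentiable at the minimizer:
\begin{center}
\begin{tabular}{c|ccc}
exponent & $1<k<\varphi$ & $k=\varphi$ & $k>\varphi$\\ \hline
iterations per digit & $\Theta(\kappa^{1/k})$ & $\Theta(\kappa^{1/\varphi}\log\kappa)$ & $\Theta(\kappa^{k-1})$
\end{tabular}
\end{center}
The constants depend only on $k$, and nothing is assumed about the dimension or the spacing of the Hessian's eigenvalues. The random multipliers are bounded and do not depend on the problem. At $k=2$ they give no acceleration.

\paragraph{Finite-time guarantees:} With or without the multipliers, every $k\in[1,2]$ attains $\tilde O(1/T)$ on non-smooth objectives and $e^{-\Omega(T/\kappa)}$ on smooth ones (Lemma~\ref{lem:conv}, Theorem~\ref{thm:worst}). For $k=1$ this replaces a polynomial bound by an exponential one. Without the multipliers, no $k$ is accelerated from every starting point (Theorem~\ref{thm:det}).

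\medskip
On the technical side, we study a rescaled gradient as a Markov chain. Along a single eigenvector, a step occasionally cancels almost the whole gradient, and normalization turns this into a very long next step. With many eigenvalues no single step can do so. Our main task is to prove that the dynamics drives the gradient into one eigenspace, whatever the spectrum. We reduce this to an inequality for a stationary density. We have no formula for this density, and prove the inequality through a maximum principle.

Section~\ref{sec:worst} gives the finite-time guarantees, Section~\ref{sec:acc} gives the accelerated rates, and Section~\ref{sec:disc} discusses their limits. Full proofs are in the appendix.

\subsection{Related Work}

\citet{orabona} extended Levy's analysis of normalized gradients to H\"older smoothness, at non-accelerated rates. Accelerated universal methods were later obtained by adding momentum or related machinery; see \citet{kavis} and, under strong convexity or growth conditions, \citet{zhao} and \citet{jiang}. Those methods are faster than (\ref{eq:rule}). Our question is what the adaptive learning rate achieves without such machinery.

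Step sizes can also be designed to accelerate GD. The silver schedule of \citet{silver} needs about $\kappa^{0.786}$ iterations per digit in the worst case, which is essentially optimal for predetermined schedules \citep{liuye,jeong}. For convex objectives a recent adaptive construction does slightly better \citep{breaks}. These are finite-time results, so our exponent $0.618$ neither improves nor contradicts them. Closer to our setting, inverse step sizes that follow the arcsine law on the known or estimated spectral interval need asymptotically $\sqrt\kappa$ iterations per digit on quadratics \citep{pz,kalousek} and on separable objectives \citep{random}. There the distribution of long steps is built into the algorithm. In (\ref{eq:rule}) it is produced by the dynamics.

Speedups from chaotic step sizes were studied, largely numerically, by \citet{pwz} and \citet{doel}. We borrow from the former the idea of renormalizing an algorithm into a dynamical system. Randomly relaxing a step goes back at least to \citet{raydan}. \citet{arora} showed that normalized GD with $k=1$ and a fixed step length aligns with the top eigenvector. Our use of invariant measures and relative growth rates follows the theory of stochastic persistence \citep{benaim}. We know of no earlier proof that an AdaGrad-type learning rate improves the exponent of $\kappa$ for general spectra.

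\subsection{Preliminaries}

\paragraph{Notation:} The norm is Euclidean. The objective $f$ is $H$-strongly-convex, with minimizer $x^*$ over a closed convex set $\K$. In the \emph{smooth case}, $\K=\reals^d$, $\nabla f$ is $\beta$-Lipschitz, and $\kappa=\beta/H\ge2$. We write $b=k-1$. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $k$ and may change between lines.

\subsubsection{SC-AdaNGD}

\begin{algorithm}[t]
\caption{\Alg{} with multipliers}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $x_1\in\K$, $H$, $k$, multipliers $\xi_1=1$ and $\xi_2,\xi_3,\ldots\in(0,1]$
\STATE Set $Q_0=0$
\FOR{$t=1,\dots,T$}
\STATE $g_t=\nabla f(x_t)$, \quad $w_t=\xi_t/\|g_t\|^k$, \quad $Q_t=Q_{t-1}+w_t$, \quad $\alpha_t=w_t/Q_t$
\STATE $x_{t+1}=\mathrm{proj}_\K(x_t-\alpha_tg_t/H)$
\ENDFOR
\STATE \textbf{Return}: $x_{T+1}$ and $\bar x_T=\sum_{t\le T}w_tx_t/Q_T$
\end{algorithmic}
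\end{algorithm}

The \emph{deterministic} version of Algorithm~\ref{alg} has $\xi_t\equiv1$, and is Levy's method. In the \emph{randomized} version $\xi_2,\xi_3,\ldots$ are independent and uniform on $(0,1)$. If some $g_t$ vanishes, we stop and return the minimizer. Progress is measured by $P_T=Q_T/Q_1$. The next lemma is Levy's conversion argument, which allows arbitrary weights.

\begin{lemma}\label{lem:conv}
Let $0\le k\le2$, let the (sub)gradients satisfy $\|g_t\|\le G$, and put $\Xi_T=\sum_{t\le T}\xi_t$. Then
\[
f(\bar x_T)-f(x^*)\le\frac{G^{2-k}(1+\log P_T)}{2HQ_T}\le\frac{G^2(1+\log\Xi_T)}{2H\,\Xi_T}.
\]
\end{lemma}
In the randomized version $\Xi_T\ge T/4$ with probability at least $1-e^{-T/8}$, by Hoeffding's inequality. So randomization costs a constant factor on non-smooth objectives.

\section{Linear Convergence for a General Exponent}\label{sec:worst}

Here we show that linear convergence begins at $k=1$. The following theorem holds for every sequence of multipliers (proofs for this section are in Appendix~\ref{app:A}).

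\begin{theorem}\label{thm:worst}
Let $k\ge1$. In the smooth case, for every $T$,
\[
\|g_{T+1}\|\le\kappa\|g_1\|P_T^{-1/k},\qquad
\log P_T\ge\frac{c}{\kappa^{\max\{1,k-1\}}}\sum_{t=1}^T\xi_t^2-1.
\]
If $k\le 2$, then also $f(\bar x_T)-f(x^*)\le\frac{\kappa\|g_1\|^2}{2H}\cdot\frac{1+\log P_T}{P_T}$.
\end{theorem}
\begin{proof}[Proof sketch]
The quantity $Q_{t-1}\|g_t\|^k$ never exceeds $\kappa^k$. The potential $Q_{t-1}^{2/k}\|x_t-x^*\|^2$ starts at zero and decreases on short steps, so the steps cannot be short on average.
\end{proof}

The next theorem gives two limits of the deterministic method. For $\lambda>1$ let $f_\lambda(u,v)=\frac H2(u^2+\lambda v^2)$ on $\reals^2$.

\begin{theorem}\label{thm:det}
Let $\xi_t\equiv1$.
\begin{enumerate}
\item[(a)] For $0<k<1$ there are $\lambda$ and a starting point such that $\|g_t\|\ge ct^{-C}$ on $f_\lambda$ for all $t$.
\item[(b)] For $k\ge1$ and $\kappa>2$ there is a starting point such that $\|g_{t+1}\|\ge(1-2/\kappa)\|g_t\|>0$ on $f_\kappa$ for all $t\ge2$.
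\end{enumerate}
\end{theorem}

The trajectory in (b) oscillates forever with a learning rate close to $2/\beta$. Random multipliers prevent this.

\section{Acceleration}\label{sec:acc}

We now turn to the randomized version. Define
\[
R_k(\kappa)=\begin{cases}\kappa^{-1/k},&1<k<\varphi,\\ \kappa^{-1/\varphi}/\log\kappa,&k=\varphi,\\ \kappa^{-(k-1)},&k>\varphi.\end{cases}
\]
Our main result follows (proofs for this section are in Appendix~\ref{app:B}).

\begin{theorem}\label{thm:main}
Let $k>1$, and run the randomized version of Algorithm~\ref{alg} in the smooth case.
\begin{enumerate}
\item[(a)] If $f$ is twice differentiable at $x^*$, then for every $d$ and every $x_1$, almost surely
\[
\liminf_{T\to\infty}\frac1T\log\frac1{\|g_T\|}\ \ge\ c\,R_k(\kappa).
\]
For $k\le2$ the same holds with $f(\bar x_T)-f(x^*)$ in place of $\|g_T\|$.
\item[(b)] On $f_\kappa$, from every starting point with $v\ne0$, the displayed limit inferior is almost surely at most $C\,R_k(\kappa)$.
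\end{enumerate}
\end{theorem}

The differentiability assumption is generic. For \emph{every} smooth strongly-convex $f$, it holds for $f(x)-a^\top x$ for almost every $a\in\reals^d$. Indeed, $\nabla f$ is differentiable outside a null set by Rademacher's theorem, and a Lipschitz map sends null sets to null sets.

\paragraph{Setup:} Multiplying $f$ and $H$ by the same constant does not change the iterates, so all proofs in the smooth case take $H=1$. For $t\ge2$ put
\[
Y_t=Q_{t-1}^{1/k}g_t,\qquad \tau_t=\frac{w_t}{Q_{t-1}}=\frac{\xi_t}{\|Y_t\|^k},\qquad\text{so that}\qquad \log P_T=\sum_{t=2}^T\log(1+\tau_t).
\]
On a quadratic with Hessian $I+B$ we have $g_{t+1}=(1+\tau_t)^{-1}(I-\tau_tB)g_t$. Hence $Y_t$ is the Markov chain
\begin{equation}\label{eq:Y}
Y'=\Phi(Y,\xi):=(1+\tau)^{-b/k}(I-\tau B)Y,\qquad\tau=\xi\|Y\|^{-k}.
\end{equation}

\subsection{A Single Eigenvalue}

Suppose that $Y$ lies in an eigenspace of $B$ with eigenvalue $\nu\ge1$. With $X=\nu^{-1/k}\|Y\|$, $h=\nu\tau$ and $\eps=1/\nu$, the chain becomes
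\begin{equation}\label{eq:X}
X'=X\,|1-h|\,(1+\eps h)^{-b/k},\qquad h=\xi X^{-k}.
\end{equation}

\begin{lemma}\label{lem:scalar}
For $k>1$ and $0<\eps\le1$, the chain (\ref{eq:X}) is positive Harris recurrent. Its stationary expectation $\E_\eps$ satisfies
\[
r(\eps):=\E_\eps\log(1+\eps h)\asymp R_k(1+1/\eps).
\]
\end{lemma}

\textbf{Intuition:} For $\eps=0$ the chain is $X'=|X-\xi X^{1-k}|$. (At $k=2$ this is a random version of Boole's transformation.) From $X\approx1$ it lands within $s$ of zero with probability about $s$, and the next step then has length $h\approx s^{-k}$. A step with $h\approx\kappa$ doubles $Q_t$, and occurs once in about $\kappa^{1/k}$ attempts. This favours a large $k$. However, the long step throws $X$ out to $s^{1-k}$, and the return takes about $s^{-k(k-1)}$ iterations. Averaged over $s$, the return time is finite exactly when $k(k-1)<1$, that is, when $k<\varphi$.

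\subsection{Several Eigenvalues}

Now add a very small component with eigenvalue $\lambda\nu$, where $\lambda<1$. Each step multiplies its relative size by $|1-\lambda h|/|1-h|$. If this component persisted, it would keep $\|Y\|$ away from zero and block the long steps. The key lemma says that it dies out, for every $\lambda$.

\begin{lemma}\label{lem:key}
Let $1<k<2$. There is $\eps_0\in(0,1]$, depending only on $k$, such that
\[
\E_\eps\log|1-\lambda h|<\E_\eps\log|1-h|\qquad\text{for all }0<\eps\le\eps_0,\ \ 0\le\lambda<1.
\]
\end{lemma}
\begin{proof}[Proof sketch]
As $\eps\to0$, the rescaled stationary densities approach solutions $\rho$ of an integral equation. A maximum principle for $\rho'$ shows that $\rho$ is non-increasing. The equation at the origin shows that $\rho$ cannot drop quickly. These two facts imply that $\lambda^{-1}\E_\eps\log|1-\lambda h|$ increases with $\lambda$.
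\end{proof}

\begin{lemma}\label{lem:inv}
Let $1<k<2$ and $0\preceq B\preceq(\kappa-1)I$. Every invariant probability measure $\Pi$ of (\ref{eq:Y}) on $\reals^d\setminus\{0\}$ satisfies $\E_\Pi\log(1+\tau)\ge cR_k(\kappa)$.
\end{lemma}
\begin{proof}[Proof sketch]
With positive probability the chain comes close to the highest eigenspace present in $Y$. If that eigenvalue is large, Lemma~\ref{lem:key} lets us couple the chain with (\ref{eq:X}) forever. An ergodic measure has only one rate, so this must be the rate of Lemma~\ref{lem:scalar}.
\end{proof}

Theorem~\ref{thm:main} follows because the iterates converge to $x^*$, so the long-run statistics of $Y_t$ are invariant for (\ref{eq:Y}) with $I+B=\nabla^2f(x^*)$.

\section{Discussion}\label{sec:disc}

We have shown that a learning rate derived from a regret bound can be polynomially faster than the best constant learning rate, and that its normalization exponent determines by how much.

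The result has two limits. First, Theorem~\ref{thm:main} is asymptotic. We do not bound the time before the accelerated rate sets in, and until then only Theorem~\ref{thm:worst} applies. Second, it concerns uniform multipliers. It suggests an explanation for the experiment of \citet{levy} with $k=1.1$, but does not prove that the deterministic method accelerates from typical starting points. It would also be interesting to shorten the recovery after a long step. The intuition above suggests that this would move the exponent towards the optimal $1/2$ as $k\to2$.

\appendix
\section{Proofs of the Finite-Time Guarantees}\label{app:A}

Write $D_t=\|x_t-x^*\|^2$. Since $\alpha_1=1$ and $\alpha_t\le\log(Q_t/Q_{t-1})$ for $t\ge2$,
\begin{equation}\label{eq:sum}
\sum_{t\le T}\alpha_t\le1+\log P_T.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:conv}}
\begin{proof}
Expanding the update and using strong convexity gives
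\[
Q_tD_{t+1}\le Q_{t-1}D_t-\frac{2w_t}H\big(f(x_t)-f(x^*)\big)+\frac{\alpha_tw_t\|g_t\|^2}{H^2}.
\]
Sum over $t$, and use $w_t\|g_t\|^2\le G^{2-k}$, (\ref{eq:sum}) and Jensen's inequality. This gives the first bound. The second follows because $G^kQ_T\ge\max\{P_T,\Xi_T\}$ and $(1+\log s)/s$ decreases for $s\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}
\begin{proof}
The map $\nabla f(x)-\frac{\kappa+1}2x$ is $\frac{\kappa-1}2$-Lipschitz, so $\|g_{t+1}\|\le\max\{1-\alpha_t,\kappa\alpha_t-1\}\|g_t\|$. Let $\sigma_t=Q_{t-1}\|g_t\|^k$. Since $Q_t\|g_t\|^k=\sigma_t+\xi_t=\xi_t/\alpha_t$, we obtain
\begin{equation}\label{eq:sigma}
\sigma_{t+1}\le\max\{(1-\alpha_t)^b\sigma_t,\ \kappa^k\}.
\end{equation}
As $\sigma_1=0$, we have $\sigma_t\le\kappa^k$ for all $t$. This is the bound on $\|g_{T+1}\|$. The bound for $\bar x_T$ follows from Lemma~\ref{lem:conv} with $G=\kappa\|g_1\|$.

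By (\ref{eq:sum}) it remains to bound $\sum\alpha_t$ from below. We have $\alpha_t\ge\xi_t/(2\kappa^k)$, which settles $k=1$. For $k>1$ put $a=\min\{1,2b/k\}$. The inner product $g_t^\top(x_t-x^*)$ is at least $D_t$ and at least $\|g_t\|^2/\kappa$. Hence
\[
D_{t+1}\le\big(1-(2-a)\alpha_t\big)D_t-\alpha_t(a/\kappa-\alpha_t)\|g_t\|^2 .
\]
Here $1-(2-a)\alpha_t\le(1-\alpha_t)^{2/k}$. Multiplying by $Q_t^{2/k}$ and summing gives
\[
\sum_{t\le T}\xi_t^{2/k}\alpha_t^{1-2/k}(a/\kappa-\alpha_t)\le0.
\]
For $k\le2$, replacing $\alpha_t^{1-2/k}$ by $(a/\kappa)^{1-2/k}$ can only decrease each term. Thus $\sum\alpha_t\ge\frac a\kappa\sum\xi_t^2$. For $k>2$ we get $\sum\alpha_t\ge\frac1\kappa\sum\xi_t^{2/k}\alpha_t^{1-2/k}\ge\frac12\kappa^{1-k}\sum\xi_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
On $f_\lambda$ the first step sets $u=0$. Whenever $u=0$, the numbers $s_t=1/\alpha_t$ satisfy
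\[
g_{t+1}=(1-\lambda/s_t)g_t,\qquad s_{t+1}=1+s_t|1-\lambda/s_t|^k.
\]
(a) Take $\lambda=1+2^{-1/(1-k)}$ and start at $(0,1)$. Then $s_1=1$, $s_2=2\lambda-1>\lambda$, and $s_3=1+s_2^{1-k}(\lambda-1)^k>s_2$. The increment $1+s^{1-k}(s-\lambda)^k-s$ is concave for $s>\lambda$ and has a finite limit, so it is non-decreasing. Hence $s_t$ grows at least linearly, which gives the claim.

(b) By continuity, $(\kappa/s-1)^k=1-1/s$ has a root $s\in(\kappa/2,(\kappa+1)/2]$. This root is a fixed point of the recursion. The direction of $g_1$ can be chosen to give $s_2-1$ any value in $(0,(\kappa-1)^k]$, so we can arrange $s_2=s$. Then $\|g_{t+1}\|=(1-1/s)^{1/k}\|g_t\|$ for $t\ge2$.
\end{proof}

\section{Proofs for Section~\ref{sec:acc} (Acceleration)}\label{app:B}

In Sections~\ref{app:scalar}--\ref{app:key}, the letters $x,y$ denote states of the scalar chain.

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

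We use a standard fact \citep[Chapters 10 and 17]{mt}. Suppose that a set $\mathcal C$ is reached almost surely from every state, that the expected return time is bounded on $\mathcal C$, and that the transition laws from $\mathcal C$ dominate a common nonzero measure. Then the chain is positive Harris recurrent. It has a unique invariant probability $\pi$, and averages of integrable functions converge almost surely from every state. Moreover, $\pi(S)$ is the integral over $\mathcal C$, against $\pi$, of the expected number of visits to $S$ in one excursion. The law of large numbers also applies to the pair $(X_t,\xi_t)$.

\begin{proof}
\textbf{Transition density.} From state $x$, the step $h$ is uniform on $(0,x^{-k})$ and $X'=|\zeta(h)|$, where
\[
\zeta(h)=x(h-1)(1+\eps h)^{-b/k},\qquad
\zeta'(h)=x(1+\eps h)^{-b/k}\Big[1-\frac bk\,\frac{\eps(h-1)}{1+\eps h}\Big].
\]
The bracket lies in $[1/k,2]$. So $\zeta$ increases from $-x$ to $(1-x^k)(x^k+\eps)^{-b/k}$, and $\zeta(h)$ has density $x^k/\zeta'(h)$. The transition density $K_\eps$ therefore satisfies
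\begin{align}
K_\eps(x,y)&\le2k(x^k+1)^{b/k}&&\text{for all }x,y,\label{eq:K1}\\
K_\eps(x,y)&\ge x^b/2&&\text{for }y<x\le1,\label{eq:K2}\\
K_\eps(x,y)&\ge(\eps/8)^b/2&&\text{for }x\le1,\ \tfrac18<y<\tfrac14.\label{eq:K3}
\end{align}
For $x\ge1/4$, (\ref{eq:K3}) follows from (\ref{eq:K2}). For $x<1/4$, we have $y=\zeta(h)$ for some $h$, and then $x(1+\eps h)^{1/k}\ge\eps y$, which gives (\ref{eq:K3}).

\textbf{Recurrence.} From $x\le1$ we have $X'^k\le\max\{1,(x^k+\eps)^{-b}\}$. From $x>1$ we have $h<1$ and $(1-h)^{2k}\le X'^k/x^k\le1-h$, so
\begin{equation}\label{eq:desc}
\xi\le x^k-X'^k\le2k\xi .
\end{equation}
Thus a descent spends at most $C$ steps in expectation in each set $S_n=\{n<X^k\le n+1\}$, $n\ge1$. Its expected length from $x$ lies between $(x^k-1)/(2k)$ and $Cx^k$. The standard fact now applies with $\mathcal C=(0,1]$. The stationary law has a density and bounded support.

\textbf{Stationary density.} Let $\rho_\eps(y)=\int K_\eps(x,y)\rho_\eps(x)\,dx$ be this density, rescaled so that $\int_0^1\rho_\eps=1$. An excursion from $x\le 1$ can visit $S_n$ only if $x<n^{-1/(kb)}$, so
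\begin{equation}\label{eq:occ}
\int_{S_n}\rho_\eps\le C\int_0^{n^{-1/(kb)}}\rho_\eps .
\end{equation}
By (\ref{eq:desc}), a state $y$ is reached only from $x\le1$ or from $y^k\le x^k\le y^k+2k$. With (\ref{eq:K1}) and (\ref{eq:occ}), this gives $\rho_\eps\le C$ on $(0,1]$. The right side of (\ref{eq:occ}) is therefore at most $Cn^{-1/(kb)}$. A state $y>1$ is reached from $x\le1$ only if $x\le y^{-1/b}$. Using (\ref{eq:K1}) again,
\begin{equation}\label{eq:tail}
\rho_\eps(y)\le C(1+y)^{b-1/b}\qquad\text{for all }y>0.
\end{equation}
Choose $\delta\le1/4$, depending only on $k$, with $\int_\delta^1\rho_\eps\ge1/2$. By (\ref{eq:K2}), $\rho_\eps\ge c$ on $(0,\delta)$.

\textbf{The rate.} These bounds give
\[
\int_0^\infty\E\log(1+\eps\xi x^{-k})\,\rho_\eps(x)\,dx\asymp\eps^{1/k}.
\]
Indeed, $x<\delta\eps^{1/k}$ contributes at least $c\eps^{1/k}$, $x\le1$ contributes at most $C\eps^{1/k}$, and $x>1$ contributes at most $C\eps$. Next, if $x\le\delta$ and $\xi\ge1/2$, then
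\[
X'^k=\frac{(\xi-x^k)^k}{(x^k+\eps\xi)^b}\ge4^{-k}(x^k+\eps)^{-b}.
\]
Together with the bounds on the length of a descent, this yields
\[
\int_0^\infty\rho_\eps\asymp\int_0^1\frac{dx}{(x^k+\eps)^b}\asymp
\begin{cases}1,&kb<1,\\ \log(1+1/\eps),&kb=1,\\ \eps^{1/k-b},&kb>1.\end{cases}
\]
Dividing the two estimates proves the lemma, since $kb=1$ means $k=\varphi$.
\end{proof}

\subsection{The Limiting Density Is Monotone}

Let $1<k<2$, so $0<b<1$. For $y\ge0$ define $p=p(y)\ge1$ and $q=q(y)\in(0,1]$ by
\[
p-p^{-b}=y=q^{-b}-q .
\]
For $\eps=0$, the variable $x-\xi x^{-b}$ is uniform with density $x^b$. The stationarity equation is therefore
\begin{equation}\label{eq:stat}
\rho(y)=F(p)-F(y)+F(q),\qquad F(y):=\int_0^y\rho(x)x^b\,dx .
\end{equation}
At $y=0$ it reads
\begin{equation}\label{eq:origin}
\int_0^1\rho(x)\,kx^b\,dx=\frac k2\,\rho(0).
\end{equation}

\begin{lemma}\label{lem:mono}
Every bounded solution $\rho\ge0$ of (\ref{eq:stat}) that tends to zero at infinity is non-increasing.
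\end{lemma}

\begin{proof}
\textbf{Preparation.} By (\ref{eq:stat}), $\rho$ is continuous, and hence continuously differentiable. For $y>0$ put $z=p^{-k}$ and $v=q^k$. The definitions give
\[
y=p(1-z),\qquad p^b=\frac{1-z}{yz},\qquad \frac qy=\frac v{1-v},\qquad y^k=\frac{(1-z)^k}z=\frac{(1-v)^k}{v^b}.
\]
The last identity implies $z\ge v$. Differentiating (\ref{eq:stat}) gives $\rho'(0)=0$ and
\begin{equation}\label{eq:der}
\rho'(y)=y^b\big(\rho(p)-\rho(y)\big)+a_+\rho(p)-a_-\rho(q),
\end{equation}
where
\[
a_+=\frac{p^b}{1+bz}-y^b=\frac{p^b\,n(z)}{1+bz},\qquad a_-=\frac{v(1-v)}{y(v+b)},
\]
and $n(z)=1-(1+bz)(1-z)^b=bk\int_0^zs(1-s)^{b-1}ds$. The ratio $n(z)/z^2$ is increasing and $n(1)=1$. Thus
\begin{equation}\label{eq:n}
0\le n(z)\le z^2,\qquad n(z)\le\tfrac{bk}2z^2(1-z)^{b-1}.
\end{equation}
We also need the balance identity
\begin{equation}\label{eq:flux}
\int_y^p\rho(x)\big(1-(x-y)x^b\big)dx=\int_0^q\rho(x)\big(1-(x+y)x^b\big)dx .
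\end{equation}
Its two sides agree at $y=0$, and their derivatives agree by (\ref{eq:stat}).

\textbf{Behaviour at infinity.} By (\ref{eq:der}), $\psi(y)=\rho'(y)/y^b$ tends to zero, and
\[
\psi(y)\le\int_y^p\psi(x)x^bdx+O(z^2)\quad(y\ge1),\qquad \int_y^px^bdx=\frac{1-(1-z)^k}{kz}\le1-\frac{bz}2 .
\]
At a positive maximum of $\psi$ on $[R,\infty)$ these give $\psi=O(z)=O(R^{-k})$. Hence $\rho'(R)\le O(1/R)$.

Suppose now that $\mu=\sup\rho'>0$. The supremum is then finite, and is attained at some $y>0$. We show that $\rho'(y)<\mu$, a contradiction.

\textbf{Case $v\ge1/2$.} Here $z(1-z)\le v(1-v)$ and $1+bz\ge v+b$. So (\ref{eq:n}) gives $a_+\le\frac{z(1-z)}{y(1+bz)}\le a_-$. Therefore
\[
\rho'(y)\le\mu\big(y^b(p-y)+a_+p\big)=\mu\,\frac{1+n(z)(1-z)/z}{1+bz}<\mu,
\]
by the second bound in (\ref{eq:n}) and $k<2$.

\textbf{Case $v<1/2$.} Now $q<y$ and $q<2^{-1/k}$. Let $I_1$ and $I_2$ be the integrals of the nonnegative weights on the left and right of (\ref{eq:flux}). Let $\bar\rho$ be the average of $\rho$ on $(0,q)$ under the right-hand weight. On $(y,p)$ we have $\rho\ge\rho(p)-\mu p^{-b}$, so (\ref{eq:flux}) gives $\rho(p)\le\mu p^{-b}+\bar\rho I_2/I_1$. With $\Lambda=a_+I_2/I_1$, (\ref{eq:der}) yields
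\[
\rho'(y)\le\frac\mu{1+bz}+\Lambda\bar\rho-a_-\rho(q).
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\Lambda\bar\rho<a_-\rho(q)+\mu\,\frac{bz}{1+bz}.
\end{equation}

We first bound $\Lambda$. Direct integration gives $I_2=\frac qk\big(b+\frac v{b+2}\big)$. The inequality $(x/p)^b\le1-b(1-x/p)$ gives $I_1\ge\frac12p^{-b}(1+bz/3)$. Moreover,
\[
\frac{b+v/(b+2)}{1+bv/3}\le\frac{1+2b}3 ,
\]
because the left side increases with $v$, and at $v=1/2$ the claim reduces to $(1-b)^2(2b+3)\ge0$. Combining these with $z\ge v$ and (\ref{eq:n}),
\[
\Lambda\le\frac{1+2b}3\cdot\frac{b\,q\,(1-z)^k}{y^2(1+bz)}.
\]
We use this in two ways. First, replace $z$ by $v$. The last fraction becomes $b\,a_-(1-v)^{b-1}\frac{v+b}{1+bv}$, and $v<1/2$ gives
\begin{equation}\label{eq:L1}
\Lambda\le b\,\chi(b)\,a_-,\qquad\chi(b):=2^{1-b}\frac{(1+2b)^2}{3(2+b)}\le1.
\end{equation}
Here $\chi\le1$ follows from $2^{1-b}\le2-b$ and $3(2+b)-(2-b)(1+2b)^2=4(1-b)^2(1+b)$. Second, substitute $(1-z)^k=zy^k$ and use $y>q$, to get
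\begin{equation}\label{eq:L2}
\Lambda\le\frac{1+2b}3\,q^b\,\frac{bz}{1+bz}.
\end{equation}

\emph{Suppose $b\le3/5$.} If $0\le x\le x'\le2^{-1/k}$, then $q(x')\ge x'$, so (\ref{eq:stat}) gives $\rho(x)\le2F(p(x'))\le2\rho(x')$. Hence $\bar\rho\le2\rho(q)$. The function $b\chi(b)$ is increasing and equals $0.491\ldots$ at $b=3/5$. So (\ref{eq:L1}) gives $\Lambda\bar\rho\le a_-\rho(q)$, and (\ref{eq:goal}) holds.

\emph{Suppose $b>3/5$.} The probability density $kx^b$ on $(0,1)$ has median $2^{-1/k}>q$ and mean at most $2/3$. In (\ref{eq:origin}), use $\rho(x)\le\rho(0)+\mu x$ below the median and $\rho(x)\le\rho(q)+\mu(x-q)$ above it. This gives $b\rho(0)\le\rho(q)+\mu(\frac43-q)$. The weight defining $\bar\rho$ is decreasing, so $\bar\rho\le\rho(0)+\mu q/2$. Thus $b\bar\rho\le\rho(q)+\mu(\frac43-\frac q2)$. By (\ref{eq:L1}), (\ref{eq:L2}) and $\frac{1+2b}{3b}\le\frac{11}9$,
\[
\Lambda\bar\rho\le a_-\rho(q)+\mu\,\frac{bz}{1+bz}\cdot\frac{11}9\,q^{3/5}\Big(\frac43-\frac q2\Big).
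\]
The factor $\frac{11}9q^{3/5}(\frac43-\frac q2)$ increases on $[0,1]$ and equals $0.972\ldots$ at $q=2^{-1/2}$. Since $q<2^{-1/2}$, (\ref{eq:goal}) holds.
\end{proof}

\subsection{An Integral Inequality}

Define
\[
u(z)=\E\log|1-z\xi|=-1-\frac{1-z}z\log|1-z|,\qquad N(s)=2+(2s-1)\log|1-1/s| .
\]
A calculation gives
\begin{equation}\label{eq:uN}
zu'(z)-u(z)=\log|1-z|-2u(z)=N(1/z).
\end{equation}

\begin{lemma}\label{lem:int}
Let $1<k<2$ and $\theta=1/k$. If $\psi:[0,\infty)\to[0,1]$ is continuous and non-increasing, and $\int_0^1\psi\ge k/2$, then
$\int_0^\infty N(s)s^{\theta-1}\psi(s)\,ds>0$.
\end{lemma}

\begin{proof}
For $s>1$ we have $N(s)=-\sum_{n\ge2}\frac{n-1}{n(n+1)}s^{-n}<0$. The singularities of $N$ at $0$ and $1$ are logarithmic, so $N(s)s^{\theta-1}$ is integrable. Put $J(a)=\int_a^\infty N(s)s^{\theta-1}ds$. We claim that
\begin{equation}\label{eq:J}
J(a)\le(2k-1)(1-a)_+\qquad\text{and}\qquad J(0)>(2k-1)(1-k/2).
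\end{equation}

The first claim is clear for $a\ge1$. Since $\frac{n-1}{n-\theta}\ge\frac23$ for $n\ge 2$, the series gives $J(1)\le-\frac13$. For $a<1$, the inequality $\log s\le\sqrt s$ gives
\[
\int_a^1N=1-a+a(1-a)\log\frac{1-a}a\le1-a+\sqrt{a(1-a)^3}\le1-a+\frac13 .
\]
Also $N\le2$ on $(0,1)$, and the average of $s^{\theta-1}$ over $(a,1)$ is at most $k$. Hence $\int_a^1N(s)(s^{\theta-1}-1)ds\le2(k-1)(1-a)$. Adding the three bounds proves the first claim.

For the second, use the classical integral $\int_0^\infty\log|1-1/s|\,s^{\theta-1}ds=\frac\pi\theta\cot\pi\theta$. Replacing the logarithm by $u(1/s)$ multiplies it by $\E\xi^\theta=1/(1+\theta)$. With $t=2\theta-1\in(0,1)$, (\ref{eq:uN}) and a little algebra give
\[
J(0)=\frac{1-\theta}{\theta(1+\theta)}\,\pi\tan\frac{\pi t}2,\qquad
(2k-1)\Big(1-\frac k2\Big)=\frac{1-\theta}{\theta(1+\theta)}\Big(\frac{4t}{1-t^2}+\frac t2\Big).
\]
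Now $\pi\tan\frac{\pi t}2=\sum_{n=1,3,5,\ldots}\frac{4t}{n^2-t^2}$ and $\frac49+\frac4{25}>\frac12$. This proves (\ref{eq:J}).

Finally, write $1-\psi(s)=m([0,s])$ for a nonnegative measure $m$. Then $\int(1-a)_+dm(a)=\int_0^1(1-\psi)\le1-k/2$. The integral in the lemma equals $J(0)-\int J\,dm$, which is positive by (\ref{eq:J}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
We first show that for all sufficiently small $\eps$,
\begin{equation}\label{eq:pos}
\int_0^\infty N(x^k)\,\rho_\eps(\ell x)\,dx>0\qquad\text{for every }\ell\in(0,1].
\end{equation}
Otherwise (\ref{eq:pos}) fails along some $\eps_n\to0$ and $\ell_n\to\ell\in[0,1]$. By (\ref{eq:tail}) the $\rho_{\eps_n}$ are uniformly bounded, so we may assume that they converge weak-$*$ in $L^\infty$ to some $\rho$.

Let $y_n\to y\ge0$ with $y_n>0$. For $x\notin\{y,p(y),q(y)\}$, the formulas for $\zeta$ and $\zeta'$ give
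\[
K_{\eps_n}(x,y_n)\to x^b\big(\mathbf 1\{y<x<p(y)\}+\mathbf 1\{x<q(y)\}\big).
\]
By (\ref{eq:K1}) and (\ref{eq:desc}), these functions of $x$ have a common bound and a common bounded support, so they converge in $L^1$. Hence $\rho_{\eps_n}(y_n)$ converges to the right side of (\ref{eq:stat}). It follows that $\rho$ has a continuous version that solves (\ref{eq:stat}), and that $\rho_{\eps_n}(y_n)\to\rho(y)$.

This version satisfies (\ref{eq:tail}) and $\int_0^1\rho=1$. By Lemma~\ref{lem:mono} it is non-increasing, and $\rho(0)>0$. By (\ref{eq:origin}), the function $\psi(s)=\rho(\ell s^{1/k})/\rho(0)$ meets the conditions of Lemma~\ref{lem:int}. So $\int N(x^k)\rho(\ell x)dx>0$. By dominated convergence this contradicts the choice of $\eps_n$ and $\ell_n$, and (\ref{eq:pos}) follows.

Let $U(\lambda)=\E_\eps\log|1-\lambda h|=\E_\eps u(\lambda X^{-k})$. For $0<\lambda<1$, (\ref{eq:uN}) and Fubini's theorem give
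\[
U(1)-\frac{U(\lambda)}\lambda=\int_\lambda^1\E_\eps N(X^k/s)\,\frac{ds}{s^2}>0,
\]
where we used (\ref{eq:pos}) with $\ell=s^{1/k}$. The stationary density is bounded and has bounded support, so $\log X$ is integrable. Taking logarithms in (\ref{eq:X}) gives $U(1)=\frac bk\,r(\eps)>0$. Hence $U(\lambda)<\lambda U(1)<U(1)$, and also $U(0)=0<U(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inv}}
\begin{proof}
By the ergodic decomposition we may assume that $\Pi$ is ergodic. Let $\nu$ be the largest eigenvalue of $B$ on whose eigenspace $Y$ has a nonzero projection, and let $Z$ be this projection. Almost surely $\nu$ does not change along the chain, so it is constant under $\Pi$.

Suppose first that $\nu<1/\eps_0$. Then (\ref{eq:sigma}) holds for $\sigma=\|Y\|^k$ with $\kappa_0=1+1/\eps_0$ in place of $\kappa$. So $\max\{\|Y\|,\kappa_0\}$ never increases, and it strictly decreases when $\|Y\|>\kappa_0$. By stationarity $\|Y\|\le\kappa_0$ almost surely. Thus $\E_\Pi\log(1+\tau)\ge\E\log(1+\xi\kappa_0^{-k})\ge c$, which suffices.

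Now let $\eps=1/\nu\le\eps_0$. We show that from every state with this $\nu$, the averages of $\log(1+\tau_t)$ tend to $r(\eps)$ with positive probability. Birkhoff's theorem then gives $\E_\Pi\log(1+\tau)=r(\eps)$. Lemma~\ref{lem:scalar} completes the proof, since $R_k$ is decreasing. Write $X=\nu^{-1/k}\|Z\|$ and $S=\|Y-Z\|/\|Z\|$. If $S=0$, then $X$ follows (\ref{eq:X}) and we are done.

\textbf{Approaching the eigenspace.} Any $\tau\in(0,\|Y\|^{-k})$ is a possible step. Fix $\tau_*$ slightly above $2/\nu$, so that
\[
1<\tau_*\nu-1<(1+\tau_*)^{b/k}.
\]
First repeat a fixed step $\tau<\min\{\|Y\|^{-k},1/\nu\}$. This keeps $Z\neq0$ and shrinks $\|Y\|$ geometrically, so eventually $\|Y\|^{-k}>\tau_*$, and in particular $X<1$. Then repeat the step $\tau_*$. The norm keeps decreasing. Also $S\to0$, because $|1-\tau_*\nu'|<|1-\tau_*\nu|$ for $0\le\nu'<\nu$. All these conditions are open. So for every $s>0$ the chain reaches $\{X<1,\ S<s\}$ with positive probability.

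\textbf{Staying there.} Run the scalar chain (\ref{eq:X}) from $X_0\le1$, with steps $h_0,h_1,\ldots$. Put
\[
W_t=\max_\lambda\prod_{j<t}\frac{|1-\lambda h_j|}{|1-h_j|},
\]
where $\lambda\nu$ ranges over the finitely many eigenvalues of $B$ below $\nu$. The logarithms of the factors are integrable in stationarity, since $\E\big|\log|1-z\xi|\big|\le C(1+\log_+z)$. By Lemma~\ref{lem:key} and the law of large numbers, $\sum_tW_t^2<\infty$ almost surely from every state.

By (\ref{eq:K3}), the law of $X_1$ dominates a fixed measure on $(\frac18,\frac14)$. When $X_1$ lies in this interval, $|1-h_0|\ge\frac18$, so the first factor is at most $9$. Hence there are $M,\delta>0$ such that
\[
\Pr\Big[\sum_{t\ge0}W_t^2\le M\Big]\ge2\delta\qquad\text{for every }X_0\le1.
\]

Start (\ref{eq:Y}) from a state with $X_0\le1$ and $S_0^2\le\delta/M$, and couple it with the scalar chain as follows. Propose $\tau_t=h_t/\nu$, which is uniform on $(0,\|Z_t\|^{-k})$. Accept it if $\tau_t<\|Y_t\|^{-k}$. From the first rejection on, use independent randomness. This generates (\ref{eq:Y}) with the correct law.

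Up to the first rejection, $S_t\le S_0W_t$. The conditional probability of rejecting at time $t$ is $1-(1+S_t^2)^{-k/2}\le S_0^2W_t^2$. Since $W_t$ is determined before $h_t$ is drawn, the probability of a rejection at some time $t$ with $\sum_{j\le t}W_j^2\le M$ is at most $MS_0^2\le\delta$. So with probability at least $\delta$ no proposal is ever rejected. On this event the averages of $\log(1+\tau_t)=\log(1+\eps h_t)$ tend to $r(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a) We work on the event that no gradient vanishes. By Theorem~\ref{thm:worst} it suffices to show that almost surely
\[
L:=\liminf_{T\to\infty}\frac1T\log P_T\ge cR_k(\kappa).
\]
For $k\ge2$ this follows from Theorem~\ref{thm:worst} and the law of large numbers. So let $1<k<2$ and $I+B=\nabla^2f(x^*)$.

By Theorem~\ref{thm:worst}, $\|Y_t\|\le\kappa$, and $x_t\to x^*$ almost surely. Both $x_t$ and $x_{t+1}$ lie within $2\|g_t\|$ of $x^*$. Differentiability of $\nabla f$ at $x^*$ therefore gives $g_{t+1}=(I-\alpha_t(I+B))g_t+o(\|g_t\|)$. Since $Q_t^{1/k}\|g_t\|\le\kappa+1$,
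\[
Y_{t+1}=\Phi(Y_t,\xi_t)+o(1).
\]

Let $\Pi_T$ be the empirical measure of $Y_2,\dots,Y_T$. Fix a countable family of bounded Lipschitz functions $\psi$ that determines probability measures on $\reals^d$. For these $\psi$ and for integers $M\ge1$, put
\[
\mathcal P\psi(Y)=\E\,\psi(\Phi(Y,\xi)),\qquad\Gamma_M(Y)=\E\min\{M,\log(1+\xi\|Y\|^{-k})\}.
\]
The function $\mathcal P\psi$ is bounded, and continuous away from $0$. The function $\Gamma_M$ is continuous if we set $\Gamma_M(0)=M$. The strong law for bounded martingale differences shows that almost surely, for all $\psi$ and $M$,
\[
\int(\mathcal P\psi-\psi)\,d\Pi_T\to0,\qquad\frac{\log P_T}{T-1}\ge\int\Gamma_M\,d\Pi_T-o(1).
\]
Fix such an outcome. Choose a subsequence that attains $L$ and along which $\Pi_T$ converges weakly to some $\Pi$. Then $L\ge\int\Gamma_Md\Pi$ for every $M$. If $\Pi(\{0\})>0$, this gives $L=\infty$. Otherwise we may pass to the limit in the first relation, so $\Pi$ is invariant for (\ref{eq:Y}). Letting $M\to\infty$ and applying Lemma~\ref{lem:inv} gives $L\ge\E_\Pi\log(1+\tau)\ge cR_k(\kappa)$.

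(b) On $f_\kappa$ the first step sets $u=0$ and leaves $v\ne0$. From then on the method is the scalar chain with $\eps=1/(\kappa-1)$. Almost surely $\frac1T\log Q_T\to r(\eps)$, and $X_T>1/8$ infinitely often. Since $\|g_T\|=\|Y_T\|Q_{T-1}^{-1/k}$, the limit inferior is at most $r(\eps)/k$. By Lemma~\ref{lem:scalar} this is at most $CR_k(\kappa)$.
\end{proof}

\end{document}
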